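# A Polyak–Ruppert Central Limit Theorem for Adam without Preconditioner Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Huo proved that the averaged iterate of SA-Adam, a version of Adam with $1-\beta_{2,t}\asymp 1/t$, has the efficient limit law $\mathcal N(0,H^{-1}SH^{-1})$. Their proof needs a preconditioner with vanishing increments, and it assumes bounded gradients, a confined trajectory and a fourth-moment rate. We show that momentum can take the place of stabilization. Let the step size, $1-\beta_{1,t}$ and $1-\beta_{2,t}$ decay with exponents $\alpha\in(1/2,1)$, $\gamma\in(0,1)$ and $\delta\in[0,1]$. For $\gamma<\max(\alpha,\delta)$ we prove moment bounds of every order, from any starting point and with unbounded gradients. In this range the efficient limit holds for all problems in our class if and only if $\max(\gamma,\delta)>1/2$. In particular, Adam with any **constant** $\beta_2$ is efficient once $1/2<\gamma<\alpha$, although its preconditioner keeps fluctuating. At and below the threshold we compute the bias. For the remaining schedules with $\gamma\ge\alpha$, the efficient limit holds under a moment hypothesis of the kind An and Huo assume.

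## 1 Introduction

Let $x^*$ minimize a population risk with Hessian $H$ and gradient covariance $S$ at $x^*$. The average $\bar x_n$ of the first $n$ iterates of stochastic gradient descent (SGD), run with steps $\eta_t\asymp t^{-\alpha}$, $\alpha\in(1/2,1)$, obeys the central limit theorem (CLT) [16, 18]
$$\sqrt n\,(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}SH^{-1}.\tag{1}$$
The empirical risk minimizer has the same limit, so a single pass through the data loses nothing to first order.

Adam [12] replaces the gradient by a moving average $m_t$ with gain $\rho_t=1-\beta_{1,t}$. It multiplies $m_t$ by a matrix $P_t$, computed from a moving average $v_t$ of squared gradients with gain $\nu_t=1-\beta_{2,t}$. Write $\rho_t\asymp t^{-\gamma}$ and $\nu_t\asymp t^{-\delta}$.

An and Huo [1, Theorem 3] prove (1) for $\alpha<\gamma<1$ and $\delta=1$, conditionally on stability of the trajectory. The choice $\delta=1$ gives $P_{t+1}-P_t=O(1/t)$, on which their argument depends. Implementations of Adam use $\delta=0$, for which these increments do not tend to zero. An and Huo ask whether the momentum buffer might compensate for this. We prove that it does, provided its memory grows faster than $\sqrt t$.

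**Why momentum can replace stabilization.** The obstacle to (1) is the correlation between $P_t$ and $m_t$. A gradient observed $j$ steps ago has weight about $\rho(1-\rho)^j$ in $m_t$ and about $\nu(1-\nu)^j$ in $v_t$. Summing the products of these weights gives approximately
$$h_t:=\frac{\rho_t\nu_t}{\rho_t+\nu_t}\asymp t^{-\vartheta},\qquad \vartheta:=\max(\gamma,\delta).\tag{2}$$
This overlap is small as soon as either average has a long memory. It suggests a bias of order $h_n$, which is negligible in (1) when $\vartheta>1/2$. The paper makes this calculation rigorous.

### 1.1 Contributions

(i) *Efficiency without stabilization* (Theorem 1). We prove (1), a functional version, and a polynomial remainder bound whenever $\vartheta>1/2$ and $\gamma<\max(\alpha,\delta)$. For $1/2<\gamma<\alpha$ this covers every $\delta\in[0,1]$. It also covers the update of Kingma and Ba with, say, $\beta_2=0.999$, in which only $\beta_1$ and the step size are scheduled (Proposition 4).

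(ii) *Stability as a conclusion* (Proposition 2). These results assume nothing about the trajectory, and gradients may be unbounded. They include all schedules of [1], for which we prove the fourth-moment rate assumed there.

(iii) *A sharp threshold* (Theorem 2). For $\vartheta\le1/2$ we find the leading bias, which is of order $h_n$. A quadratic example violates (1) for every such schedule.

(iv) *A corrector discounted by the momentum* (Proposition 1). One exact identity controls the interaction of $P_t$ and $m_t$ for all orderings of $\eta_t$, $\rho_t$ and $\nu_t$.

### 1.2 Related Work

*Averaging with momentum or preconditioning.* Tang et al. [19] prove (1) for SGD with constant momentum. Without momentum, An and Huo [2] allow preconditioners with increments $O(t^{-\beta})$, $\beta>(1+\alpha)/2$. For a moving average this means $\delta>(1+\alpha)/2$. Their condition applies to general sequences $P_t$, whereas we use the way $P_t$ is generated. The closest work is [1], from which we take the telescoping of the buffer recursion in Section 4.

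*Limit theorems for Adam.* Barakat and Bianchi [3] prove a conditional CLT for the last iterate when both gains are proportional to the step size. Gao and Tan [9] write Adam and AdamW as stochastic approximations on one time scale and obtain averaged CLTs, assuming almost sure convergence. For fixed $(\beta_1,\beta_2)$, Dereich and Jentzen [7] prove an averaged CLT on the event of convergence to a zero of the Adam vector field. That zero need not be $x^*$, and the covariance depends on the algorithm. Dereich, Do and Jentzen [6] give unconditional error bounds for fixed parameters, with a term that does not vanish in time. None of these results yields (1) with constant $\beta_2$.

*Removing the bias.* Adam with fixed parameters can miss the minimizer [17]. Massé and Ollivier [15] trace this to the correlation between gradient and preconditioner, and recover local convergence by letting $\beta_2\to1$. Guo et al. [10] show that large or increasing $\beta_1$ gives convergence guarantees for preconditioners bounded above and below. The idea of repairing Adam through $\beta_1$ is theirs. We determine when the repair gives the efficient limit law. The constant-parameter analogue of (2) appears in the expansions of Cattaneo and Shigida [5].

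*Techniques.* Poisson equations are standard in stochastic approximation [4], and [7] uses a martingale correction of this type. Discounted versions are familiar from [13]. Appendix A adapts three known Lyapunov constructions: the objective plus a tracking error [10], the Adam energy [3], and a position–velocity cross term [8].

**Outline.** Section 2 gives the model. Section 3 builds the corrector and states the moment bounds. Section 4 expands the averaged error. Section 5 contains the main theorem, its converse and two variants, and Section 6 concludes. The appendices prove the moment bounds and the bias formula.

## 2 Setup and Assumptions

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., and let $g(x,\zeta)\in\mathbb R^d$ be measurable with mean $\nabla F(x)$. We write $|\cdot|$ for the Euclidean or operator norm, $|y|_P^2=y^\top Py$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The square $g^2$ of a vector is taken coordinatewise. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $p$, the problem, the schedules and the initial law. They never depend on time.

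### 2.1 Assumptions

**Assumption 1 (Objective).** The gradient $\nabla F$ is $L$-Lipschitz. There are a point $x^*$, a number $\mu>0$ and a symmetric matrix $H$ such that, for all $x$,
$$\langle\nabla F(x),x-x^*\rangle\ge\mu|x-x^*|^2,\qquad |\nabla F(x)-H(x-x^*)|\le L|x-x^*|^2.$$

Strong convexity implies the first inequality. The second need only be checked near $x^*$, after enlarging $L$. We normalize $F(x^*)=0$. Then $H\succeq\mu I$ and $F(x)\asymp|x-x^*|^2\asymp|\nabla F(x)|^2$.

**Assumption 2 (Noise moments).** For each $p<\infty$ and all $x$,
$$\|g(x,\zeta)-\nabla F(x)\|_p\le C_p(1+|x-x^*|).$$
If $\alpha+\gamma\le1$, we require this with right-hand side $C_p$.

The stronger form is never needed when $\gamma\ge1/2$. Put $G=g(x^*,\zeta)$, $G_t=g(x^*,\zeta_t)$ and $S=\mathbb E\,GG^\top$. Let $\mathsf d(g,g')=|g-g'|(1+|g|+|g'|)$, which dominates both $|g^2-g'^2|$ and $|g-g'|^2$.

**Assumption 3 (Continuity in mean).** For all $x$,
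$$\mathbb E\,\mathsf d(g(x,\zeta),G)\le C(|x-x^*|+|x-x^*|^2).$$

By Cauchy–Schwarz, $\|g(x,\zeta)-G\|_2\le C|x-x^*|$ is sufficient. For $\alpha+\gamma>1$, the three assumptions cover least squares with a nonsingular design whose covariates and responses have all moments.

### 2.2 The Adam Recursion

Call a positive sequence $(r_t)$ *regular with exponent $\kappa$* if $t^\kappa r_t$ has a finite positive limit and $r_{t+1}/r_t=1+O(1/t)$. Throughout, $\eta_t>0$ and $\rho_t,\nu_t\in(0,1]$ are deterministic and regular, with respective exponents
$$\alpha\in(1/2,1),\qquad\gamma\in(0,1),\qquad\delta\in[0,1].$$
Fix $\epsilon>0$ and a lag $\ell\in\{0,1\}$. Let $\psi(y)=(y+\epsilon)^{-1/2}$ and $\Psi(v)=\mathrm{Diag}(\psi(v_i))$. With $g_t=g(x_t,\zeta_t)$, the algorithm is
$$\begin{aligned}m_t&=(1-\rho_t)m_{t-1}+\rho_tg_t,& v_t&=(1-\nu_t)v_{t-1}+\nu_tg_t^2,\\ P_t&=\Psi(v_{t-\ell}),& x_{t+1}&=x_t-\eta_tP_tm_t.\end{aligned}\tag{3}$$
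The initial state $(x_1,m_0,v_0)$, with $v_0\ge0$, is independent of the data and has all moments. Since $\Psi$ is bounded, every later state has all moments too. Let $\mathcal F_t$ be generated by the initial state and $\zeta_1,\dots,\zeta_t$.

Bias correction is included in (3). Dividing a moving average with regular gain $r_t$ by $\varkappa_t=1-\prod_{s\le t}(1-r_s)$ gives a moving average with gain $r_t/\varkappa_t\in(0,1]$. This gain is regular with the same exponent, because $\varkappa_t\to1$ and $\varkappa_t-\varkappa_{t-1}=O(1/t)$. In particular, from its second step on, the SA-Adam algorithm of [1] is (3) with $\ell=1$, $\delta=1$ and $v_t=\hat v_t-\epsilon\mathbf 1$.

The maps $v\mapsto\Psi(v)$ and $v\mapsto\Psi(v)^{-1}$ are Lipschitz on $[0,\infty)^d$. Moreover
$$|\Psi(v)|\le C,\qquad|\Psi(v)^{-1}|\le C(1+|v|)^{1/2},\qquad(1-\nu_t)^{1/2}\,\Psi(v_t)\preceq\Psi(v_{t-1}).\tag{4}$$

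We use the notation
$$\Delta_t=x_t-x^*,\quad a_t=|\Delta_t|+|\Delta_t|^2,\quad f_t=\nabla F(x_t),\quad\xi_t=g_t-f_t,\quad u_t=f_t-H\Delta_t,$$
$$k_t=\frac{\eta_t}{\rho_t},\qquad q_t=\frac1{\rho_t}-1,\qquad\chi_t=\frac{\nu_t}{\rho_t+\nu_t}.$$
Thus $h_t=\chi_t\rho_t=(1-\chi_t)\nu_t$, and the recursion for $m_t$ reads
$$g_t=m_t+q_t(m_t-m_{t-1}).\tag{5}$$

Our unconditional results hold for schedules satisfying
$$\gamma<\alpha\qquad\text{or}\qquad\lim_t\nu_t/\rho_t<4.\tag{S}$$
Every schedule with $\gamma<\max(\alpha,\delta)$ satisfies (S). The constant 4 is the one that occurs in [3].

## 3 The Discounted-Corrector Framework

### 3.1 Discounted Sums and the Mean Preconditioner

Burkholder's inequality [11] and Minkowski's inequality give, for martingale differences $N_s$ and $p\ge2$,
$$\Big\|\sum_sN_s\Big\|_p^2\le C\sum_s\|N_s\|_p^2.\tag{6}$$

**Lemma 1 (Discounted sums).** Let $r_t\in(0,1]$.

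(a) Let $p\ge2$ and $0\le4\kappa<\liminf tr_t$. Suppose that $X_s=\Phi_sX_{s-1}+N_s+R_s$ for $t_0<s\le t$. Here $\Phi_s$ is deterministic, with norm at most $1-r_s$ for a fixed inner product, and $N_s$ is a martingale difference. If $\|N_s\|_p\le K\sqrt{r_s}\,s^{-\kappa}$ and $\|R_s\|_p\le K'r_ss^{-\kappa}$ for these $s$, then
$$\|X_t\|_p\le C(\|X_{t_0}\|_p+K+K')\,t^{-\kappa},$$
with $C$ independent of $t,K,K'$.

(b) If $(r_t)$ is regular with exponent less than 1, then $\sum_{s\ge t}\prod_{j=t+1}^s(1-r_j)\sim1/r_t$.

*Proof.* (a) Let $\lambda\in\{\kappa,2\kappa\}$ and $y_t=(1-r_t)y_{t-1}+r_tt^{-\lambda}$, with $y_{t_0}\ge0$. For large $t$ we have $(t/(t-1))^\lambda\le1+r_t/2$, and hence
$$t^\lambda y_t\le(1-r_t/2)(t-1)^\lambda y_{t-1}+r_t.$$
So $y_t\lesssim t^{-\lambda}$. Now unroll the recursion for $X_t$. The case $\lambda=\kappa$ bounds the initial term and the sum of the $R_s$. The case $\lambda=2\kappa$ and (6) bound the martingale part.

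(b) Let $p_s$ be the summand and $T$ the sum, which is finite. Since $p_s=(p_s-p_{s+1})/r_{s+1}$, summation by parts gives
$$T=r_{t+1}^{-1}+\sum_{s>t}p_s(r_{s+1}^{-1}-r_s^{-1}).$$
The last sum is $o(T)$, because $r_{s+1}^{-1}-r_s^{-1}=O(1/(sr_s))\to0$. ∎

We apply part (a) to scalar inequalities by comparison with the corresponding equality.

Define the *reference chain* and the *mean preconditioner* by
$$v_t^\circ=(1-\nu_t)v_{t-1}^\circ+\nu_tG_t^2,\qquad v_0^\circ=v^*:=\mathbb E\,G^2,\qquad\bar P_t=\mathbb E\,\Psi(v^\circ_{t-\ell}).$$
The deterministic matrices $\bar P_t$ vary slowly even when the $P_t$ do not.

**Lemma 2 (Mean preconditioner).** We have $cI\preceq\bar P_t\preceq CI$ and $|\bar P_{t+1}-\bar P_t|\lesssim1/t$.

*Proof.* The two-sided bound follows from (4), Jensen's inequality and $\sup_t\mathbb E|v_t^\circ|<\infty$. If $\delta=1$, the increment bound follows from $\mathbb E|v_{t+1}^\circ-v_t^\circ|\lesssim\nu_t$.

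If $\delta<1$, let $v_0'$ be a copy of $v_1^\circ$ independent of the data, and put $v_t'=(1-\nu_{t+1})v_{t-1}'+\nu_{t+1}G_t^2$. Then $v_t'$ has the law of $v_{t+1}^\circ$, and $d_t=\mathbb E|v_t'-v_t^\circ|$ satisfies
$$d_t\le(1-\nu_t)d_{t-1}+C|\nu_{t+1}-\nu_t|.\tag{7}$$
As $|\nu_{t+1}-\nu_t|\lesssim\nu_t/t$, Lemma 1 gives $d_t\lesssim1/t$. The claim follows because $\Psi$ is Lipschitz. ∎

### 3.2 An Exact Decomposition

Put
$$\pi_{t,s}=\prod_{j=t+1}^s(1-\rho_j),\qquad w_{t,s}=\nu_t\prod_{j=t+1}^s(1-\nu_j).$$
The *corrector* is
$$J_t(v,g)=\sum_{s\ge t}\pi_{t,s}\Big(\mathbb E\big[\Psi(v^\circ_{s-\ell})\,\big|\,v^\circ_{t-1}=v,\ G_t=g\big]-\bar P_s\Big),\qquad\bar J_t(v)=\mathbb E\,J_t(v,G).$$
The conditioning means that the reference chain is restarted from $v$ and receives $g$ at time $t$. The series converges because $\Psi$ is bounded. It adds up the expected future deviations of the preconditioner, each weighted by the fraction of the present momentum that survives until then.

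**Proposition 1 (Decomposition of the update).** Let $p\ge2$, and suppose that $\|a_t\|_{2p}\lesssim A_t$, where $A_t\asymp t^{-\kappa}$ for some $\kappa>0$. Put $B_t=\sqrt{\rho_t}+A_t$. If $\delta<1$, put
$$\sigma_t=\sqrt{\nu_t}+A_t,\qquad\omega_t=\sqrt{h_t}+A_t.$$
If $\delta=1$, put $\sigma_t=\omega_t=t^{-\kappa_0}+A_t$, where $\kappa_0=\frac15\min(1,\lim t\nu_t)$. Then $\|m_t\|_{2p}\lesssim B_t$, $\|v_t-v^*\|_{2p}\lesssim\sigma_t$, and
$$(P_t-\bar P_t)m_t=U_{t-1}-U_t+N_t+b_t+R_t.\tag{8}$$
All terms are adapted, $N_t$ is a martingale difference, and
$$\|U_t\|_p\lesssim\frac{\sigma_tB_t}{\rho_t+\nu_t},\qquad\|N_t\|_p\lesssim\omega_t,\qquad\|b_t\|_p\lesssim h_t,\qquad\|R_t\|_p\lesssim A_t\omega_t.\tag{9}$$

*Proof.* *The two buffers.* The hypothesis and Assumption 2 give $\|g_t\|_{4p}\lesssim1$. Assumption 3 gives $|\mathbb E[g_t^2\mid\mathcal F_{t-1}]-v^*|\le Ca_t$. Split $g_t$ and $g_t^2-v^*$ into conditional means and martingale differences, and apply Lemma 1. This proves the bounds on $m_t$ and $v_t-v^*$. In the same way, $\|v_t^\circ-v^*\|_{2p}\lesssim\sigma_t$.

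*The corrector.* The sequence $1-(1-\rho_t)(1-\nu_t)$ is regular with exponent less than 1, and it is asymptotic to $\rho_t+\nu_t$. Lemma 1(b) and $\rho_t\to0$ therefore give
$$\sum_{s\ge t}\pi_{t,s+\ell}\,w_{t,s}\sim\chi_t.\tag{10}$$
For $s\ge t$, the restarted chain depends on $g$ only through the summand $w_{t,s}g^2$. Hence
$$|J_t(v,g)-J_t(v,g')|\le C\chi_t\,\mathsf d(g,g').\tag{11}$$
It depends on $v$ only through the summand $v\prod_{j=t}^s(1-\nu_j)$. By Lemma 1(b), $\bar J_t$ thus has Lipschitz constant $O(1/(\rho_t+\nu_t))$. Since $\mathbb E\,\bar J_t(v^\circ_{t-1})=0$, we obtain
$$\|\bar J_t(v_{t-1})\|_{2p}\lesssim\frac{\sigma_t}{\rho_t+\nu_t}.\tag{12}$$

*The identity.* Separating the term $s=t$ in the series gives
$$J_t(v_{t-1},g_t)=P_t-\bar P_t+(1-\rho_{t+1})\bar J_{t+1}(v_t).$$
Set $U_t=(1-\rho_{t+1})\bar J_{t+1}(v_t)m_t$ and $D_t=J_t(v_{t-1},g_t)-\bar J_t(v_{t-1})$. Multiplying the last display by $m_t=(1-\rho_t)m_{t-1}+\rho_tg_t$ yields
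$$(P_t-\bar P_t)m_t+U_t-U_{t-1}=(1-\rho_t)D_tm_{t-1}+\rho_t\bar J_t(v_{t-1})g_t+\rho_tD_tg_t.\tag{13}$$
The conditional mean of the right-hand side given $\mathcal F_{t-1}$ is $b_t+R_t$, where
$$b_t=\rho_t\,\mathbb E[D_tg_t\mid\mathcal F_{t-1}],\qquad R_t=(1-\rho_t)\,\mathbb E[D_t\mid\mathcal F_{t-1}]\,m_{t-1}+\rho_t\bar J_t(v_{t-1})f_t.\tag{14}$$
Let $N_t$ be the right-hand side of (13) minus this mean. Then (8) holds.

*The bounds.* We have $\bar J_t(v_{t-1})=\mathbb E[J_t(v_{t-1},G_t)\mid\mathcal F_{t-1}]$. So (11) and Assumption 3 give
$$|D_t|\le C\chi_t(1+|g_t|^2),\qquad|\mathbb E[D_t\mid\mathcal F_{t-1}]|\le C\chi_ta_t.$$
By Hölder's inequality, the three terms on the right of (13) have $L^p$ norms of order at most $\chi_tB_t$, $(1-\chi_t)\sigma_t$ and $h_t$. The two terms of $R_t$ have norms of order at most $A_t\chi_tB_t$ and $A_t(1-\chi_t)\sigma_t$.

Both $\chi_t\sqrt{\rho_t}$ and $(1-\chi_t)\sqrt{\nu_t}$ are at most $\sqrt{h_t}$. Hence $\chi_tB_t+(1-\chi_t)\sigma_t+h_t\lesssim\omega_t$, which proves the last three bounds in (9). The first follows from (12). ∎

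### 3.3 Global Moment Bounds

**Proposition 2 (Unconditional stability).** Under Assumptions 1–3 and (S), for every $p<\infty$,
$$\|a_t\|_p\lesssim\sqrt{\eta_t}+h_t.$$

The proof is in Appendix A and has two cases. When $\gamma<\alpha$, the buffer tracks the gradient. A Lyapunov function that does not contain $P_t$ then gives a preliminary rate, which Proposition 1 improves. When $\gamma\ge\alpha$, we use an energy that contains $P_t$, and we need only the one-sided bound on its increments in (4).

## 4 Asymptotic Linearity of the Average

In this section we fix $p\ge2$ and assume, in addition to Assumptions 1–3, only that
$$\|a_t\|_{2p}\lesssim A_t:=\sqrt{\eta_t}+h_t.\tag{15}$$
By Proposition 1 and (4), $\|P_t^{-1}\|_{2p}\lesssim1$.

**Lemma 3 (Buffer rate).** Under (15), $\|m_t\|_p\lesssim\sqrt{\rho_t}$.

*Proof.* If $\gamma\le\alpha$, then $A_t\lesssim\sqrt{\rho_t}$, and the claim is part of Proposition 1.

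Let $\gamma>\alpha$. Then $A_t\asymp\sqrt{\eta_t}$ and $\|m_t\|_{2p}\lesssim\sqrt{\eta_t}$. Put $j=\lceil(\eta_t\rho_t)^{-1/2}\rceil$, so that $j=o(t)$ and $j\rho_t\lesssim1$. Summing $m_i-m_{i-1}=\rho_i(f_i-m_{i-1})+\rho_i\xi_i$ and using (6), we get, for $t\le s<t+j$,
$$\|m_s-m_t\|_{2p}\lesssim j\rho_t\sqrt{\eta_t}+\rho_t\sqrt j\lesssim\sqrt{\rho_t}.$$
Let $Q=\sum_s\eta_sP_s$, where sums run over this window. By (3),
$$Qm_t=\Delta_t-\Delta_{t+j}-\sum_s\eta_sP_s(m_s-m_t).$$
Therefore $\|Qm_t\|_{2p}\lesssim\sqrt{\eta_t}+j\eta_t\sqrt{\rho_t}\lesssim j\eta_t\sqrt{\rho_t}$. The harmonic–arithmetic mean inequality gives
$$|Q^{-1}|\le\Big(\sum_s\frac{\eta_s}{|P_s^{-1}|}\Big)^{-1}\lesssim\frac1{j^2\eta_t}\sum_s|P_s^{-1}|.$$
So $\|Q^{-1}\|_{2p}\lesssim1/(j\eta_t)$, and Hölder's inequality completes the proof. ∎

**Proposition 3 (Expansion of the partial sums).** Under (15),
$$\Big\|\sum_{t\le n}\big(H\Delta_t+\xi_t+\bar P_t^{-1}b_t\big)\Big\|_p\lesssim\frac1{\sqrt{\rho_n}}+\frac{A_n}{\eta_n}+nA_n\big(A_n+\sqrt{h_n}\big).\tag{16}$$

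*Proof.* We use summation by parts in the following form. Let $c_t,y_t$ be powers of $t$ whose product is a positive power. If $|C_t|\lesssim c_t$, $|C_{t+1}-C_t|\lesssim c_t/t$ and $\|X_t\|_p\lesssim y_t$, then
$$\Big\|\sum_{t\le n}C_t(X_t-X_{t-1})\Big\|_p\lesssim c_ny_n.\tag{17}$$

By (5),
$$H\Delta_t+\xi_t=m_t+q_t(m_t-m_{t-1})-u_t.$$
The second term sums to $O(\rho_n^{-1/2})$ in $L^p$, by (17) and Lemma 3. The third sums to $O(nA_n^2)$, since $A_t^2$ decays with exponent at most $\alpha<1$. It remains to bound $\sum_{t\le n}(m_t+\bar P_t^{-1}b_t)$.

Suppose that $\delta<1$. By (3) and (8),
$$m_t+\bar P_t^{-1}b_t=\eta_t^{-1}\bar P_t^{-1}(\Delta_t-\Delta_{t+1})+\bar P_t^{-1}(U_t-U_{t-1})-\bar P_t^{-1}N_t-\bar P_t^{-1}R_t.$$
The first term sums to $O(A_n/\eta_n)$, by Lemma 2 and (17). By (9), $\|U_t\|_p\lesssim1+A_t^2/\rho_t\lesssim tA_t^2$, so the second sums to $O(nA_n^2)$. The third sums to $O(\sqrt n\,\omega_n)$ by (6), and the fourth to $O(nA_n\omega_n)$. As $\sqrt n\lesssim nA_n$, this proves (16).

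Suppose that $\delta=1$. Then $\sum_{t\le n}\|b_t\|_p\lesssim1+\log n$ and $\|P_{t+1}^{-1}-P_t^{-1}\|_{2p}\lesssim1/t$. As in [1], sum $m_t=\eta_t^{-1}P_t^{-1}(\Delta_t-\Delta_{t+1})$ by parts. Hölder's inequality bounds the result by $O(A_n/\eta_n)$. ∎

## 5 The Main Theorem and Variants

### 5.1 Main Theorem

**Theorem 1 (Efficiency of averaged Adam).** Let Assumptions 1–3 hold, and let $\vartheta=\max(\gamma,\delta)>1/2$. If the schedules satisfy (S), the following hold for every initial state and every $p\in[2,\infty)$.

(i) *(Moment rates)* $\|x_t-x^*\|_p\lesssim t^{-\alpha/2}$ and $\|m_t\|_p\lesssim t^{-\gamma/2}$.

(ii) *(Asymptotic linearity)*
$$\Big\|\bar x_n-x^*+\frac1nH^{-1}\sum_{t\le n}\xi_t\Big\|_p\lesssim n^{\alpha/2-1}+n^{\gamma/2-1}+n^{-\alpha}+n^{-\vartheta}=o(n^{-1/2}).$$

(iii) *(Asymptotic normality)* $\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})$.

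(iv) *(Functional limit)* The process $s\mapsto n^{-1/2}\sum_{t\le ns}(x_t-x^*)$ converges weakly in $D([0,1],\mathbb R^d)$ to $\Sigma^{1/2}\mathbb B$, where $\mathbb B$ is a standard Brownian motion.

If (S) fails, then (i) and (ii) with $p=2$, and (iii), hold under the additional hypothesis
$$\mathbb E|\Delta_t|^4+\mathbb E|\Delta_t|^8=O(t^{-2\alpha}).\tag{18}$$

*Proof.* *Rates and linearity.* Since $\vartheta>1/2$, we have $\sqrt{\eta_t}+h_t\asymp\sqrt{\eta_t}$. Under (S), Proposition 2 gives (15) for all $p$. Under (18), it holds for $p=2$. Lemma 3 then gives (i). Part (ii) follows from (16), because both $nA_n(A_n+\sqrt{h_n})$ and $\sum_{t\le n}\|b_t\|_p$ are $O(n\eta_n+nh_n)$.

*Normality.* The variables $\xi_t-G_t$ are martingale differences, and
$$\mathbb E|\xi_t-G_t|^2\le\mathbb E|g_t-G_t|^2\lesssim\mathbb E\,a_t\to0.$$
Doob's inequality gives
$$\Big\|\max_{j\le n}\Big|\sum_{t\le j}(\xi_t-G_t)\Big|\Big\|_2=o(\sqrt n).\tag{19}$$
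Now (iii) follows from (ii) and the CLT for the i.i.d. sequence $G_t$.

*Functional limit.* By (ii), there is $\kappa>0$ such that $\|\sum_{t\le n}(\Delta_t+H^{-1}\xi_t)\|_p\lesssim n^{1/2-\kappa}$ for all $p$. Take $p>1/\kappa$. The Borel–Cantelli lemma shows that these sums are $o(\sqrt n)$ almost surely, and hence so are their running maxima. Together with (19) and Donsker's theorem, this proves (iv). ∎

Part (iv) and the continuous mapping theorem justify the random-scaling intervals of Lee et al. [14], which need no estimate of $H$ or $S$.

**Corollary 1 (Pivotal inference).** Under the hypotheses of Theorem 1(iv), let $y^\top\Sigma y>0$. Then, with $\mathbb B$ a scalar standard Brownian motion,
$$\frac{\sqrt n\,y^\top(\bar x_n-x^*)}{\big(n^{-2}\sum_{t\le n}t^2\,[y^\top(\bar x_t-\bar x_n)]^2\big)^{1/2}}\xrightarrow{d}\frac{\mathbb B(1)}{\big(\int_0^1(\mathbb B(s)-s\mathbb B(1))^2\,ds\big)^{1/2}}.$$

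**Remark 1 (Comparison with [1]).** The schedules of [1, Theorem 3] have $\delta=1$ and $\alpha<\gamma<1$, so they satisfy (S). For them, Theorem 1 removes bounded gradients and confinement, and part (i) proves Assumption 6 of [1]. In place of confinement we impose smoothness and noise bounds on all of $\mathbb R^d$.

For these schedules the proofs of (i) and (ii) do not use Assumption 3. In (iii) it can be replaced by the covariance continuity assumed in [1], by applying the martingale CLT to $\xi_t$.

If gradients are bounded, then so is $|\Delta_t|\le|f_t|/\mu$, and (18) is exactly Assumption 6 of [1]. The conditional part of Theorem 1 therefore uses the same stability hypothesis as [1], while allowing any $\delta$.

### 5.2 Sharpness of the Threshold

When $\delta=0$, let $\nu=\lim\nu_t$. Extend $(G_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $\tilde v_t=\nu\sum_{j\ge0}(1-\nu)^jG_{t-j}^2$. Define $b^*\in\mathbb R^d$ by
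$$b_i^*=\frac{\mathbb E\,G_{1,i}^3}{2(S_{ii}+\epsilon)}\quad\text{if }\delta>0,\qquad\quad b_i^*=-\frac{\sum_{j\ge0}\mathbb E[\psi(\tilde v_{j,i})\,G_{0,i}]}{\mathbb E\,\psi(\tilde v_{0,i})}\quad\text{if }\delta=0,$$
where the second subscript denotes the coordinate.

**Theorem 2 (Bias at and below the threshold).** Let Assumptions 1–3 hold and $\vartheta\le1/2$. Then, in $L^1$,
$$\bar x_n-x^*=-\frac1nH^{-1}\sum_{t\le n}G_t+\frac{h_n}{1-\vartheta}H^{-1}b^*+o(h_n).$$
If $\vartheta=1/2$ and $c_h=\lim\sqrt n\,h_n$, it follows that $\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(2c_hH^{-1}b^*,\Sigma)$. If $\vartheta<1/2$, then $(\bar x_n-x^*)/h_n\to H^{-1}b^*/(1-\vartheta)$ in $L^1$.

The proof is in Appendix B.

**Corollary 2 (Exact criterion).** Fix schedules satisfying (S). The limit (1) holds for every problem satisfying Assumptions 1–3 if and only if $\max(\gamma,\delta)>1/2$.

*Proof.* Theorem 1 gives sufficiency. For necessity, take $d=1$ and $g(x,\zeta)=x+\zeta$, where $\zeta$ equals $2$ with probability $1/3$ and $-1$ otherwise. By Theorem 2 it suffices to show that $b^*>0$.

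If $\delta>0$, this follows from $\mathbb E\zeta^3=2$. If $\delta=0$, condition on all $G_s$ with $s\ne0$. Then $\psi(\tilde v_j)$ is a nonincreasing function of $G_0^2=G_0+2$, and it is strictly decreasing when $j=0$. As $\mathbb E\,G_0=0$, every term $\mathbb E[\psi(\tilde v_j)G_0]$ is nonpositive, and the first is negative. ∎

**Remark 2 (The preconditioner need not stabilize).** Let $\delta=0$ in either theorem. Assumption 3 gives
$$\mathbb E|v_t-\tilde v_t|\le(1-\nu)\,\mathbb E|v_{t-1}-\tilde v_{t-1}|+C|\nu_t-\nu|+C\,\mathbb E\,a_t,$$
so $\mathbb E|v_t-\tilde v_t|\to0$. If $G^2$ is not constant, the stationary increments $\tilde v_t-\tilde v_{t-1}=\nu(G_t^2-\tilde v_{t-1})$ are not almost surely zero. Hence $P_{t+1}-P_t$ does not tend to zero, even in probability.

### 5.3 Side Variants

**Proposition 4 (Two other preconditioners).** Theorem 1 and Corollary 1 remain true in the following cases.

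(a) *The denominator of Kingma and Ba.* Here $\psi(y)=(\sqrt y+\epsilon)^{-1}$, $\beta_2\in[0,1)$ is constant, and $\nu_t$ is $1-\beta_2$ or its bias-corrected form $(1-\beta_2)/(1-\beta_2^t)$.

(b) *Full-matrix Adam.* Here $g^2$ is replaced by $gg^\top$, $v_0\succeq0$, and $\Psi(v)=(v+\epsilon I)^{-1/2}$.

*Proof.* (a) The bounds (4) still hold. For $\delta=0$, the proof of Theorem 1 uses Lipschitz continuity only in Lemma 2, (11) and (12). We check these using
$$|\psi(y)-\psi(y')|\le\epsilon^{-2}|y-y'|^{1/2},\qquad|\psi(y+wz^2)-\psi(y+wz'^2)|\le\epsilon^{-2}\sqrt w\,|z-z'|.$$
In (7), $d_t$ now decays geometrically, so the first inequality gives Lemma 2. The second gives (11), because $\sum_s\sqrt{w_{t,s}}\lesssim1\asymp\chi_t$. Summing the first along the restarted chain gives $|\bar J_t(v)-\bar J_t(v')|\lesssim|v-v'|^{1/2}$. This implies (12), whose right-hand side is now of order one.

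(b) We have $|gg^\top-g'g'^\top|\le\mathsf d(g,g')$. The matrix square root and its inverse are Lipschitz on $\{M\succeq\epsilon I\}$. The last inequality in (4) follows from operator monotonicity of the square root. The proof of Theorem 1 uses neither diagonality nor commutativity, so it applies unchanged. ∎

## 6 Conclusion

Under (S), the efficiency of averaged Adam is decided by the longer of its two memories. If either grows like a power of $t$ larger than $1/2$, the average has the same limit law as averaged SGD. A constant $\beta_2$ is therefore compatible with efficient one-pass inference.

Two limitations remain. When $\gamma\ge\alpha$ and $\lim\nu_t/\rho_t\ge4$, our CLT is conditional on (18), and we have not determined when that hypothesis holds. We also do not treat the endpoints $\gamma\in\{0,1\}$ or decoupled weight decay.

## Appendix A. Lyapunov Constructions for Proposition 2

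Below, "large $t$" always refers to a deterministic threshold. Since $\|a_t\|_p\le\|\Delta_t\|_p+\|\Delta_t\|_{2p}^2$, a decay rate that holds for $\Delta_t$ in every $L^p$ also holds for $a_t$.

### A.1 The Case $\gamma<\alpha$

*Step 1: a pathwise inequality.* Let $z_0=0$ and $z_t=(1-\rho_t)z_{t-1}+\rho_t\xi_t$. Put $\phi_t=m_t-z_t-f_t$. Then
$$\phi_{t+1}=(1-\rho_{t+1})(\phi_t+f_t-f_{t+1}),\qquad|P_tm_t|^2\le C\big(|f_t|_{P_t}^2+|\phi_t|^2+|z_t|^2\big).$$
Smoothness of $F$, Young's inequality and convexity of $|\cdot|^2$ give, for large $t$,
$$\begin{aligned}F(x_{t+1})&\le F(x_t)-\tfrac12\eta_t|f_t|_{P_t}^2+C\eta_t(|\phi_t|^2+|z_t|^2),\\|\phi_{t+1}|^2&\le(1-\rho_{t+1})|\phi_t|^2+L^2\eta_t^2\rho_{t+1}^{-1}|P_tm_t|^2.\end{aligned}$$
Let $W_t=F(x_t)+|\phi_t|^2$ and $\lambda_t=1/|P_t^{-1}|\le C$. Add the two inequalities, and use $\eta_t/\rho_t\to0$ and $|f_t|_{P_t}^2\ge c\lambda_tF(x_t)$. For some $t_0$ and all $t\ge t_0$,
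$$W_{t+1}\le(1-c\eta_t\lambda_t)W_t+C\eta_t|z_t|^2,\qquad c\eta_t\lambda_t\le1.\tag{20}$$

*Step 2: moments of the noise.* We claim that $\sup_t\|\xi_t\|_p<\infty$ for every $p$. If $\alpha+\gamma\le1$, this is Assumption 2.

Otherwise put $\Lambda_t=1+\max_{s\le t}\|W_s\|_p$. Assumption 2 gives $\|\xi_s\|_{2p}^2\le C\Lambda_t$ for $s\le t$, so $\|z_t\|_{2p}^2\le C\rho_t\Lambda_t$ by Lemma 1. Then (20) gives $\Lambda_{t+1}\le(1+C\eta_t\rho_t)\Lambda_t$. As $\sum\eta_t\rho_t<\infty$, the sequence $\Lambda_t$ is bounded, which proves the claim.

In both cases, Lemma 1 now gives $\|z_t\|_p\lesssim\sqrt{\rho_t}$ for every $p$.

*Step 3: a preliminary rate.* Let
$$\Theta_n=1+|v_0|+\max_{t\le t_0}W_t+\max_{t\le n}\big(|\xi_t|+|z_t|/\sqrt{\rho_t}\big).$$
By Step 2, $\|\Theta_n\|_p\le\|\Theta_n\|_q\lesssim n^{1/q}$ for all $q\ge p$.

We show by induction that $W_t\le\bar W:=C_1\Theta_n^4$ for all $t\le n$, if $C_1\ge1$ is large enough. This is clear for $t\le t_0$. Suppose that it holds up to some $t\in[t_0,n)$. Then $|g_s|^2+|v_s|\le C\bar W$ for $s\le t$, so $\lambda_t\ge c\bar W^{-1/2}$ by (4). These constants do not depend on $C_1$. By (20),
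$$W_{t+1}\le\bar W-c\eta_t\bar W^{1/2}+C\eta_t\Theta_n^2\le\bar W$$
for large $C_1$, which completes the induction.

In particular $\lambda_t\ge c\Theta_n^{-2}$ for $t\le n$. Iterating (20) from $\lceil n/2\rceil$ to $n$ gives
$$W_n\le C\Theta_n^4\exp\big(-cn^{1-\alpha}/\Theta_n^2\big)+C\Theta_n^4\rho_n.$$
Use $e^{-y}\le j!\,y^{-j}$ with $j(1-\alpha)\ge\gamma$. This gives $W_n\le C\Theta_n^{4+2j}\rho_n$. Hence $\|a_n\|_p\lesssim n^{-\gamma/3}$ for every $p$.

*Step 4: improving the rate.* Suppose that $\|a_t\|_p\lesssim A_t=t^{-\kappa}$ for every $p$, where $\kappa\ge\gamma/3$. Apply Proposition 1 and set
$$y_t=\Delta_t-\eta_tq_t\bar P_tm_{t-1}-\eta_tU_{t-1}.$$
Since $\|U_t\|_p\lesssim B_t/\rho_t$, we have $\|y_t-\Delta_t\|_p\lesssim k_tB_t$. By (3), (5) and (8),
$$\Delta_{t+1}-\eta_tq_t\bar P_tm_t-\eta_tU_t=y_t-\eta_t(\bar P_tg_t+N_t+b_t+R_t).$$
By regularity and Lemma 2, the left-hand side differs from $y_{t+1}$ by $O(k_tB_t/t)$ in $L^p$. Substituting $g_t=Hy_t+H(\Delta_t-y_t)+u_t+\xi_t$, we obtain
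$$y_{t+1}=(I-\eta_t\bar P_tH)y_t-\eta_t(\bar P_t\xi_t+N_t)+\eta_tR_t',\qquad\|R_t'\|_p\lesssim h_t+A_t\omega_t+k_tB_t.$$

In the norm $|\cdot|_H$, the matrix $I-\eta_t\bar P_tH$ has norm $|I-\eta_tH^{1/2}\bar P_tH^{1/2}|\le1-c\eta_t$ for large $t$. The martingale differences $\bar P_t\xi_t+N_t$ are bounded in $L^p$, and $k_t\sqrt{\rho_t}\lesssim\sqrt{\eta_t}$. Lemma 1 therefore gives, for every $p$,
$$\|\Delta_t\|_p\lesssim\sqrt{\eta_t}+h_t+A_t(\omega_t+k_t).$$
Here $\omega_t+k_t\lesssim t^{-\kappa_1}$ for some $\kappa_1>0$ that does not depend on $\kappa\ge\gamma/3$. Finitely many repetitions give $\|a_t\|_p\lesssim\sqrt{\eta_t}+h_t$. ∎

### A.2 The Case $\gamma\ge\alpha$ and $\lim\nu_t/\rho_t<4$

Here $k_t\ge c$, $\delta\ge\gamma$ and $\sum\eta_t\rho_t<\infty$. Define
$$T_t=\tfrac12k_t|m_t|_{P_t}^2,\qquad\mathcal E_t=F(x_{t+1})+T_t.$$
We prove that $\|\mathcal E_t\|_p\lesssim\eta_t$ for every $p\ge2$, which implies the proposition.

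*Step 1: the energy inequality.* Smoothness gives
$$F(x_{t+1})\le F(x_t)-\eta_t\langle f_t,P_tm_t\rangle+C\eta_t\rho_tT_t.$$
Completing the square and using the last bound in (4), we get
$$T_t-\eta_t\langle f_t,P_tm_t\rangle\le\frac{k_t}2|m_t-\rho_tf_t|_{P_t}^2\le\frac{k_t}{2\sqrt{1-\nu_{t-\ell}}}\,\big|(1-\rho_t)m_{t-1}+\rho_t\xi_t\big|_{P_{t-1}}^2.$$
The matrix $P_{t-1}$ is $\mathcal F_{t-1}$-measurable for either lag. Since $\lim\nu_t/\rho_t<4$ and $t\rho_t\to\infty$, there is $c_0>0$ such that, for large $t$,
$$\frac{k_t}{k_{t-1}}\cdot\frac{(1-\rho_t)^2}{\sqrt{1-\nu_{t-\ell}}}\le1-c_0\rho_t.$$
Expand the square, bound $C\eta_t\rho_tT_t$ by $C\eta_t\rho_t\mathcal E_t$, and move that term to the left. For large $t$,
$$\mathcal E_t\le\mathcal E_{t-1}-c_0\rho_tT_{t-1}+M_t+C\eta_t\rho_t(\mathcal E_{t-1}+|\xi_t|^2).\tag{21}$$
Here $M_t$ is a bounded deterministic multiple of $\eta_t\langle P_{t-1}m_{t-1},\xi_t\rangle$. It is a martingale difference, and
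$$|M_t|\le C(\eta_t\rho_t\mathcal E_{t-1})^{1/2}|\xi_t|.\tag{22}$$

*Step 2: bounded moments.* Put $\Lambda_n=1+\max_{t_1\le t\le n}\|\mathcal E_t\|_p$ and $s_1=\sum_{t>t_1}\eta_t\rho_t$. Assumption 2 gives $\|\xi_t\|_{2p}^2\le C(1+\|\mathcal E_{t-1}\|_p)$. Summing (21) and applying (6) and (22), we get
$$\Lambda_n\le\Lambda_{t_1}+C(s_1+\sqrt{s_1})\Lambda_n.$$
For large $t_1$ the last coefficient is below $1/2$. Thus $\mathcal E_t$ is bounded in every $L^p$, and so are $\xi_t$, $g_t$, $v_t$ and $P_t^{-1}$.

*Step 3: a cross term.* Let
$$Z_t=\langle\Delta_t,m_t\rangle=\langle\Delta_{t+1},m_t\rangle+2\rho_tT_t.$$
By (3),
$$Z_t=(1-\rho_t)(Z_{t-1}-2\rho_{t-1}T_{t-1})+\rho_t\langle\Delta_t,g_t\rangle.$$
Let $\theta_t=\theta t^{-\tau}$, where $0\le\tau<1-\gamma$ and $\theta\in(0,1)$ will be small. Assumption 1 gives, for large $t$,
$$-\theta_tZ_t\le-\theta_{t-1}Z_{t-1}+\theta_t\rho_t\big(2|Z_{t-1}|+3T_{t-1}-\mu|\Delta_t|^2-\langle\Delta_t,\xi_t\rangle\big).\tag{23}$$
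Since $k_t\ge c$, we have $|m_t|^2\le C|P_t^{-1}|T_t$. Young's inequality then gives, for large $t$,
$$|Z_t|\le C|P_t^{-1}|\,\mathcal E_t,\qquad2\theta_t|Z_{t-1}|\le\tfrac12c_0T_{t-1}+C\theta_t^2|P_{t-1}^{-1}|\,|\Delta_t|^2.\tag{24}$$

Fix a constant $C_2$, and put $\varsigma_t=(|P_t^{-1}|-C_2)_+$ and $V_t=\mathcal E_t-\theta_tZ_t$. If $\theta$ is small in terms of $C_2$, the first bound in (24) gives
$$|V_t-\mathcal E_t|\le\tfrac12\mathcal E_t+C\theta_t\varsigma_t\mathcal E_t.\tag{25}$$
Add (21) and (23), and use the second bound in (24). For small $\theta$, the terms in $T_{t-1}$ and $|\Delta_t|^2$ sum to at most
$$-c\theta_t\rho_t\mathcal E_{t-1}+C\theta_t^2\rho_t\varsigma_{t-1}\mathcal E_{t-1}.$$
Together with (25), this yields
$$V_t\le(1-c\theta_t\rho_t)V_{t-1}+M_t'+C\theta_t^2\rho_t\varsigma_{t-1}\mathcal E_{t-1}+C\eta_t\rho_t(\mathcal E_{t-1}+|\xi_t|^2).\tag{26}$$
The martingale difference $M_t'=M_t-\theta_t\rho_t\langle\Delta_t,\xi_t\rangle$ also satisfies (22), because $\rho_t\lesssim\eta_t$.

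*Step 4: an implication between rates.* We claim that, for $0<\kappa\le\alpha-\tau$,
$$\|\theta_t\varsigma_t\mathcal E_t\|_p\lesssim t^{-\kappa}\quad\Longrightarrow\quad\|\mathcal E_t\|_p\lesssim t^{-\kappa}.\tag{27}$$
Let $\Lambda_n'=\max_{t\le n}t^\kappa\|\mathcal E_t\|_p$ and $r_t=c\theta_t\rho_t$. Then $tr_t\to\infty$ and $\eta_t\rho_t\lesssim r_tt^{-\kappa}$. For $t\le n$, (22) and Step 2 give
$$\|M_t'\|_p\le C\sqrt{\Lambda_n'}\,\sqrt{r_t}\,t^{-\kappa}.$$
The last two terms of (26) are $O(r_tt^{-\kappa})$ in $L^p$. Lemma 1 bounds the positive part of $V_t$, and (25) then gives $\Lambda_n'\le C(1+\sqrt{\Lambda_n'})$. So $\Lambda_n'$ is bounded, which proves (27).

*Step 5: two passes.* First take $\tau=(1-\gamma)/2<\alpha$ and $C_2=1$. By Step 2, $\|\theta_t\varsigma_t\mathcal E_t\|_p\lesssim t^{-\tau}\|\mathcal E_t\|_{2p}$. Each use of (27), for all $p$ at once, thus raises the decay exponent of $\mathcal E_t$ by $\tau$, until it reaches $\alpha-\tau$.

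Next, $\mathbb E[|g_t|^2\mid\mathcal F_{t-1}]\le C+C|\Delta_t|^2$. By induction, $|v_t|\le C+X_t$, where $X_0=|v_0|$ and
$$X_t=(1-\nu_t)X_{t-1}+\nu_t\big(|g_t|^2-\mathbb E[|g_t|^2\mid\mathcal F_{t-1}]\big)+C\nu_t|\Delta_t|^2.$$
As $\delta>0$, the first pass and Lemma 1 give $\|X_t\|_p\lesssim t^{-\kappa_2}$ for some $\kappa_2>0$ and all $p$. By (4), $\|\varsigma_t\|_p\lesssim t^{-\kappa_2}$ once $C_2$ is large enough.

Take this $C_2$ and $\tau=0$. Each use of (27) now raises the exponent by $\kappa_2$, until it reaches $\alpha$. ∎

## Appendix B. Proof of Theorem 2

Since $\gamma\le1/2<\alpha$, condition (S) holds, and so does (15) for all $p$. We have $nh_n\gtrsim\sqrt n$, $A_n=o(\sqrt{h_n})$ and $A_n/\eta_n=\eta_n^{-1/2}+h_n/\eta_n$. Hence the right-hand side of (16) is $o(nh_n)$. The estimate (19) also holds, since it uses only $\mathbb E\,a_t\to0$. As $\sum_{t\le n}h_t\sim nh_n/(1-\vartheta)$, it remains to prove that
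$$\sum_{t\le n}\big(\bar P_t^{-1}b_t+h_tb^*\big)=o(nh_n)\quad\text{in }L^1.\tag{28}$$

*Reduction to the reference chain.* Define
$$\Gamma_t(v)=\chi_t^{-1}\,\mathbb E[J_t(v,G)G]=\chi_t^{-1}\sum_{s\ge t}\pi_{t,s+\ell}\,\mathbb E\big[\Psi(v_s^\circ)G_t\,\big|\,v_{t-1}^\circ=v\big].\tag{29}$$
The second equality uses $\mathbb E\,G=0$. By (11), replacing $g_t$ by $G_t$ in both factors of $\chi_t^{-1}D_tg_t$ changes it by at most $C|g_t-G_t|(1+|g_t|+|G_t|)^2$. This tends to zero in $L^1$, because $\|g_t-G_t\|_2\to0$ and all moments are bounded. By (14),
$$b_t/h_t-\Gamma_t(v_{t-1})\to0\quad\text{in }L^1.$$
In the $s$-th term of (29), write $v_s^\circ=Y+w_{t,s}G_t^2$, where $Y\ge0$ is independent of $G_t$. Then $\mathbb E[\Psi(Y)G_t]=0$.

*The case $\delta>0$.* Since $\sum_{j=t}^sw_{j,s}^2\le\sup_{j\ge t}\nu_j$, we have $\mathbb E|Y-v^*|\le|v-v^*|+C\sqrt{\nu_t}$, uniformly in $s\ge t$. The function $\psi''$ is bounded on $[0,\infty)$, so Taylor's formula gives
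$$\mathbb E\big[\psi(Y_i+w_{t,s}G_{t,i}^2)\,G_{t,i}\big]=w_{t,s}\Big(\psi'(v_i^*)\,\mathbb E\,G_{1,i}^3+O\big(|v-v^*|+\sqrt{\nu_t}\big)\Big).$$
By (10) and $\mathbb E|v_t-v^*|\to0$, the $i$-th coordinate of $b_t/h_t$ tends to $\psi'(v_i^*)\,\mathbb E\,G_{1,i}^3$ in $L^1$. Also $\bar P_t\to\Psi(v^*)$, and $\psi'(v_i^*)/\psi(v_i^*)=-1/(2(S_{ii}+\epsilon))$. Thus $\bar P_t^{-1}b_t/h_t\to-b^*$ in $L^1$, which gives (28).

*The case $\delta=0$.* Now $\chi_t\to1$ and $\inf_t\nu_t>0$. The $s$-th term of (29) is $O(w_{t,s})$ uniformly in $v$, and its Lipschitz constant in $v$ is $O(\prod_{j=t}^s(1-\nu_j))$. Both bounds decay geometrically in $s-t$. The functions $\Gamma_t$ are therefore uniformly bounded and uniformly Lipschitz. By dominated convergence, they tend pointwise to
$$\Gamma(v)=\sum_{j\ge0}\mathbb E\big[\Psi(\tilde v_j)G_0\,\big|\,\tilde v_{-1}=v\big].$$

The law of $\tilde v_{t-1}$ does not depend on $t$. With Remark 2, this gives $\Gamma_t(v_{t-1})-\Gamma(\tilde v_{t-1})\to0$ in $L^1$. The same coupling applied to $v_t^\circ$ gives $\bar P_t\to\mathbb E\,\Psi(\tilde v_0)$.

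The sequence $\Gamma(\tilde v_{t-1})$ is bounded, stationary and ergodic, with mean $-\mathbb E[\Psi(\tilde v_0)]\,b^*$. By the ergodic theorem, its centered partial sums are $o(n)$ in $L^1$. Since $|h_{t+1}-h_t|\lesssim h_t/t$, summation by parts shows that the centered sums weighted by $h_t$ are $o(nh_n)$. This proves (28). ∎

## References

[1] S. An and X. Huo. A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026.

[2] S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

[3] A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.

[4] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

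[5] M. D. Cattaneo and B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.

[6] S. Dereich, T. Do and A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899, 2026.

[7] S. Dereich and A. Jentzen. Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433, 2026.

[8] S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. *Electron. J. Stat.* 12, 2018.

[9] Y. Gao and V. Y. F. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205, 2026.

[10] Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

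[13] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[14] S. Lee, Y. Liao, M. H. Seo and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*, 2022.

[15] P.-Y. Massé and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.

[16] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[17] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[18] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

[19] K. Tang, W. Liu, Y. Zhang and X. Chen. Acceleration of stochastic gradient descent with momentum by averaging: finite-sample rates and asymptotic normality. arXiv:2305.17665, 2023.
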